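\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\N}{\mathcal{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\uk}{\underline{\kappa}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}

\begin{center}
{\Large\bf Buffer tails in rate proportional sharing networks: counterexamples and a short proof of a corrected theorem}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider networks of rate proportional servers with fixed loop-free routes, fed by Poisson sessions with Pareto-like durations. Ozturk, Mazumdar and Likhanov stated that the stationary workload at each node $m$ has a tail of exact order $z^{-\kappa_m}$, where $\kappa_m$ comes from a fixed point and a knapsack problem. We show that this is false as stated, and give a short proof of a corrected version. Backlogs may be served in order of arrival or by proportional processor sharing. The stated lower bound holds at every node of every such network. The matching upper bound holds if no upstream node has a smaller exponent, and no cheaper combination of long sessions loads $m$ or an upstream node exactly to capacity. In feedforward networks, upstream nodes that do not split their traffic are exempt from these conditions. In the remaining cases we obtain bounds whose exponents need not match.

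\medskip
\emph{Keywords:} Queueing networks; Buffer asymptotics; Long-tailed sessions; Fluid limits; Entropy.
\end{abstract}

\section{Introduction}

When session durations have power law tails, a large backlog is usually caused by a few very long sessions, while the other traffic stays near its mean. Each long session has a cost, which is the exponent of its probability. The decay rate of the buffer distribution is then found by looking for the cheapest combination that fills the buffer.

For a single node this is well understood. Likhanov and Mazumdar \cite{LiMa} identified the knapsack problem for heterogeneous $M/G/\infty$ inputs. Exact asymptotics are also given by Borst and Zwart \cite{BZ} and, for on-off sources, by Zwart, Borst and Mandjes \cite{ZBM}. The last paper explicitly leaves aside the critical case, in which some combination makes the drift exactly zero.

For networks, Ozturk, Mazumdar and Likhanov \cite{OML} proposed to scale all rates down at each overloaded node. This gives a fixed point equation, and then a knapsack problem whose value at node $m$ we call $\kappa_m$. Their main theorem asserts that, under the usual load condition and when the minimizer is unique, the stationary workload satisfies
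\begin{equation}\label{claim}
\pr\{W^m_0>z\}\asymp z^{-\kappa_m}.
\end{equation}
Here $f\asymp g$ means that $f/g$ stays between two positive constants as $z\to\infty$.

\emph{That theorem cannot be proved at full strength, because its upper bound is false.} The fixed point describes the network while backlogs grow. When an upstream backlog later drains, it can overload a node that the fixed point declares safe. We give a two-node example in which the true exponent is smaller than $\kappa_m$ by an arbitrary amount. The effect is akin to the induced burstiness found by Borst, Boxma and Jelenkovi\'c \cite{BBJ} under generalized processor sharing. A second example shows that (\ref{claim}) can fail even at a single node in the critical case.

We prove the lower bound in (\ref{claim}) for all networks, including those that are not feedforward. We also prove a general upper bound. The two match when no upstream node has a smaller exponent and critical cases are excluded. In feedforward networks we weaken this condition. We do not determine the exponent at every node of every network.

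The proof is self-contained and uses no single node asymptotics. As in \cite{LiMa,OML}, sessions are split into long and short ones, but we let the threshold grow with the age of the session. The entire past then contains a Poisson number of long sessions, and no session has to be tracked through the network. The network is handled by fluid limits, in the manner of \cite{RS,Dai}, and by one entropy inequality. The entropy functions are Bramson's \cite{Br1,Br2}. We center them at the overloaded fixed point, so that a single computation gives stability, the growth rates in overload, and uniqueness of the fixed point. For a related uniqueness theorem on reentrant lines, see \cite{KKRV}.

Section 2 describes the model and gives three lemmas. Section 3 contains the main result and its proof, Section 4 the counterexamples, and Section 5 some closing remarks. The entropy computation is in Appendix A.

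\section{Model and Preliminaries}

Time is slotted, and slot $t$ is the interval $(t-1,t]$. There is a finite set $\N$ of independent classes. At each integer time, an independent Poisson number of class $n$ sessions begins, with mean $\lambda_n>0$. A session that begins at $u$ and has duration $\tau$ transmits at rate $r_n>0$ during $(u,u+\tau]$. Durations are independent positive integers, distributed in class $n$ as $\tau_n$, with
\[
\pr\{\tau_n>x\}\sim\alpha_nx^{-1-\beta_n},\qquad \alpha_n,\beta_n>0 .
\]
The mean load is $\rho_n=\lambda_nr_n\mean\tau_n$. Each class follows a fixed route that visits no node twice. Node $k$ has an infinite buffer and capacity $C_k$, and carries a nonempty set $\N_k$ of classes. We assume throughout that $\sum_{n\in\N_k}\rho_n<C_k$ for all $k$.

In each slot a node serves $C_k$ units of work, or all the work present if that is less. Served work reaches the next node in the following slot. The paper \cite{OML} speaks of processor sharing, while its proof serves backlogs in order of arrival. We allow either rule at each node.
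\begin{description}
\item[FIFO.] Work is served in order of arrival. Classes whose work arrived in the same slot share the server in proportion to the amounts they brought.
\item[PS.] In each slot, the same fraction of the work of every class is served.
\end{description}

Let $X^n(s,t)$ be the external class $n$ traffic in $(s,t]$, and let $X^n_k(s,t)$ and $Y^n_k(s,t)$ be the class $n$ input and output of node $k$. Let $W^{k,n}_t$ be the class $n$ work left there at time $t$. All of these are interpolated linearly between integers. Omitting $n$ means summing over $\N_k$, and $|W_t|=\sum_kW^k_t$. For integer $t$ the two rules give, respectively,
\begin{equation}\label{rules}
\begin{gathered}
\bigl|Y^n_k(t,t+W^k_t/C_k)-W^{k,n}_t\bigr|\le C_k,\\
Y^n_k(t-1,t)=C_kW^{k,n}_t/W^k_t\quad\text{if }W^k_t>0 .
\end{gathered}
\end{equation}

As in \cite{OML}, we consider a stationary version of the network, with finite workloads. The increments of $|W_t|$ are stationary and integrable, so $|W_{-t}|/t$ converges almost surely by the ergodic theorem. It tends to $0$ in probability. Hence, after discarding a null set,
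\begin{equation}\label{sublinear}
|W_{-t}|/t\to0\qquad(t\to\infty).
\end{equation}
The letters $c,K$ denote positive constants that do not depend on $z$ and may change from line to line.

\subsubsection*{The fixed point}

A \emph{configuration} $J\in\mathbb Z_+^{\N}$ lists the number of long sessions in each class. Its cost is $\kappa(J)=\sum_nJ_n\beta_n$. With $a_n=\rho_n+J_nr_n$, the equations of \cite{OML} are
\begin{equation}\label{fixed}
\bar x^n_k=a_n\prod_{i\text{ before }k\text{ on route }n}S_i,\qquad
A^J_k=\sum_{n\in\N_k}\bar x^n_k,\qquad
S_k=\frac{C_k}{\max\{C_k,A^J_k\}} .
\end{equation}
The load $A^J_k$ is written $R^J_k+\rho^J_k$ in \cite{OML}. Put $\bar y^n_k=S_k\bar x^n_k$. Brouwer's theorem gives a solution $S$ with entries in $(0,1]$, and Lemma \ref{fluid} will show that it is unique.

Call $J$ \emph{subcritical} if $A^J_k<C_k$ for all $k$. This is equivalent to $\sum_{n\in\N_k}a_n<C_k$ for all $k$. So the subcritical configurations form a finite set that contains $0$ and is closed under removing sessions.

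Draw an edge from each node of a route to the next. Let $U_m$ consist of $m$ and the nodes from which $m$ can be reached, which we call \emph{upstream}. With $\min\emptyset=\infty$, define
\begin{align*}
\kappa_m&=\min\{\kappa(J):A^J_m>C_m\},\\
\uk_m&=\min\{\kappa(J):A^J_k\ge C_k\text{ for some }k\in U_m\}.
\end{align*}
Section 2 of \cite{OML} sums the cost over all classes, as we do, while the statement of its theorem sums over $\N_m$ only. Our counterexamples apply to both versions.

\subsubsection*{The fluid model}

A \emph{fluid solution} on $[0,T]$, with bounded external rates $a_n(t)$, consists of Lipschitz workloads $w^n_k\ge0$ on $[0,T]$ and Borel output rates $y^n_k\ge0$ on $[0,\infty)$, with $y_k\le C_k$. The input rate $x^n_k$ is $a_n$ at the first node of route $n$, and otherwise is the class $n$ output rate of the preceding node. We require $\dot w^n_k=x^n_k-y^n_k$ almost everywhere, together with
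\begin{equation}\label{frules}
\begin{aligned}
&\text{FIFO:}&&w^n_k(t)=\int_t^{\sigma_k(t)}y^n_k,\quad\text{where }\sigma_k(t)=t+w_k(t)/C_k;\\
&\text{PS:}&&y^n_k=C_kw^n_k/w_k\quad\text{a.e. on }\{w_k>0\}.
\end{aligned}
\end{equation}
Summing over $n$ shows that, under either rule, $y_k=C_k$ a.e.\ on $\{w_k>0\}$.

Fluid solutions arise as follows. Take a sequence of sample paths and time windows of lengths $T_j\to\infty$. Shift each window to start at $0$, and divide time and work by $T_j$. Suppose that the scaled initial workloads are bounded and that the scaled external inputs converge uniformly on $[0,1]$ to $\int_0^ta_n$. The scaled cumulative outputs are $C_k$-Lipschitz. Along a subsequence they therefore converge locally uniformly, and the scaled workloads converge uniformly on $[0,1]$. The one-slot delays vanish and (\ref{rules}) becomes (\ref{frules}). So the limit is a fluid solution, which we call a \emph{fluid limit}.

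\begin{lem}\label{fluid}
Consider a fluid solution with constant rates $a_n=\rho_n+J_nr_n$.
\begin{enumerate}
\item[(a)] If $w(0)=0$, then $w_k(t)=(A^J_k-C_k)^+t$, and class $n$ leaves its last node $k$ at rate $\bar y^n_k$. Moreover, (\ref{fixed}) has only one solution.
\item[(b)] If $J$ is subcritical, then $|w(t)|\le K|w(0)|$ for all $t$, and $w(t)=0$ for $t\ge K|w(0)|$. The constant $K$ does not depend on the solution.
\end{enumerate}
\end{lem}
\noindent{\bf Proof.} See Appendix A. Part (b) is Bramson's stability theorem \cite{Br1,Br2} in the present setting, and is reproved there.

\subsubsection*{Long and short sessions}

Fix $\varepsilon\in(0,1/2]$ and an integer $z\ge1$. A session that begins at time $-s$, $s\ge1$, is \emph{long} if
\[
\tau>\varepsilon(z+s),
\]
and \emph{short} otherwise. Long and short sessions form independent Poisson processes. Let $\xi$ be the configuration of all long sessions, whether or not they are still active. Its entries are independent Poisson variables with means
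\[
\mu_n=\lambda_n\sum_{s\ge1}\pr\{\tau_n>\varepsilon(z+s)\}\le Kz^{-\beta_n}.
\]
Thus $\mean z^{\kappa(\xi)}=\exp\sum_n\mu_n(z^{\beta_n}-1)$ is bounded in $z$, and Markov's inequality gives
\begin{equation}\label{cost}
\pr\{\kappa(\xi)\ge d\}\le Kz^{-d}\qquad(d>0).
\end{equation}
Let $\tilde X^n$ be the traffic of the short class $n$ sessions. For $\eta>0$ put
\[
G=\bigl\{|\tilde X^n(-t,0)-\rho_nt|\le\eta(z+t)\text{ for all }n\text{ and all }t\ge0\bigr\}.
\]

\begin{lem}\label{short}
Given $\eta,d>0$, every sufficiently small $\varepsilon$ satisfies $\pr\{G^c\}\le Kz^{-d}$.
\end{lem}
\noindent{\bf Proof.}
It suffices to consider integers $t\ge1$. Put $T=z+t$ and $Z=\tilde X^n(-t,0)$. For large $z$ we have $0\le\rho_nt-\mean Z\le r_n\mu_nt\le\eta T/2$.

Write $Z$ as a Poisson sum of the contributions $f$ of individual sessions, with intensity measure $\Lambda$. A short session that contributes has $s<t+\tau$, so $\tau\le\varepsilon(T+\tau)$ and hence $\tau\le2\varepsilon T\le T$. For a given $\tau$, the overlaps with $(-t,0]$, summed over all starting times, total $t\tau$. Fix $0<\gamma<\min\{1,\beta_n\}$. Since $\mean\tau_n^{1+\gamma}<\infty$,
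\[
f\le2\varepsilon r_nT,\qquad
\int f^2\,d\Lambda\le\lambda_nr_n^2\,t\,\mean[\tau_n^2;\tau_n\le T]\le KT^{2-\gamma}.
\]
Take $\theta=\gamma\log T/(4\varepsilon r_nT)$, so that $e^{\theta f}\le T^{\gamma/2}$. Then
\[
\log\mean e^{\pm\theta(Z-\mean Z)}=\int(e^{\pm\theta f}-1\mp\theta f)\,d\Lambda
\le\theta^2T^{\gamma/2}\int f^2\,d\Lambda\le K .
\]
Therefore $\pr\{|Z-\mean Z|>\eta T/2\}\le KT^{-\gamma\eta/(8\varepsilon r_n)}$. Choose $\varepsilon$ so that the exponent is at least $d+1$ in absolute value, and sum over $t$ and $n$.
\qed

\begin{lem}\label{small}
For each $\delta>0$ there is $\eta_0>0$ such that the following holds for all $\eta\le\eta_0$, $\varepsilon\le1/2$, $z\ge1/\eta_0$ and integers $t_0\ge0$. On $G$, if the long sessions that begin before $-t_0$ form a subcritical configuration, then $|W_{-t_0}|\le\delta(z+t_0)$.
\end{lem}
\noindent{\bf Proof.}
Let $q$ be the largest number of sessions in a subcritical configuration, and put $p=2q+1$. Let $K\ge1$ satisfy Lemma \ref{fluid}(b) for all these configurations. We may shrink $\delta$ so that $2\delta K^p\le1/p$.

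If the lemma fails, it fails on a sequence of paths with $\eta_j\to0$ and $z_j\to\infty$. By (\ref{sublinear}), on the $j$th path there is a largest integer $t_j\ge t_0$ with $|W_{-t_j}|>\delta(z_j+t_j)$. Put $T_j=z_j+t_j$ and consider the window $[-t_j-T_j,-t_j]$.

By maximality of $t_j$, the workload at the left end is at most $2\delta T_j$. On any subinterval, the short traffic of class $n$ differs from traffic at rate $\rho_n$ by at most $4\eta_jT_j$. At most $q$ long sessions meet the window. Pass to a subsequence along which their classes are fixed and their scaled endpoints, clipped to the window, converge. We obtain a fluid limit with
\[
|w(0)|\le2\delta,\qquad|w(1)|\ge\delta .
\]
The interval $[0,1]$ falls into at most $p$ pieces, on each of which the rates are those of a subcritical configuration. By Lemma \ref{fluid}(b), $|w|\le2\delta K^{p-1}$ at the start of every piece. Some piece has length at least $1/p\ge2\delta K^p$. So $w$ vanishes at the end of that piece and stays zero, a contradiction.
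\qed

\section{Main Result and Proofs}

The idea is the one familiar from a single node. On $G$ the short sessions behave like constant flows, so only the long ones matter. If they are too few to saturate any node, Lemma \ref{small} keeps the backlog small. If they begin together and overload node $m$ in the fixed point, Lemma \ref{fluid}(a) makes its backlog grow linearly.

\begin{thm}\label{main}
Consider a stationary network as in Section 2, with FIFO or PS at each node. For every node $m$ and all large $z$,
\[
c\,z^{-\kappa_m}\le\pr\{W^m_0>z\}\le Kz^{-\uk_m},
\]
where the left side is $0$ if $\kappa_m=\infty$. In particular, (\ref{claim}) holds if $\kappa_m<\infty$ and
\begin{enumerate}
\item[(i)] $\kappa_k\ge\kappa_m$ for all $k\in U_m$;
\item[(ii)] $A^J_k\ne C_k$ whenever $k\in U_m$ and $\kappa(J)<\kappa_m$.
\end{enumerate}
The minimizing configuration need not be unique.
\end{thm}

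\noindent{\bf Proof.}
Conditions (i) and (ii) give $\uk_m=\kappa_m$, so only the two bounds need proof. By monotonicity it is enough to take $z$ to be an integer.

\medskip
\noindent\underline{\it Upper bound:}
Each route meets $U_m$ in an initial segment. Deleting the other nodes, and the classes that miss $U_m$, therefore changes neither the workloads nor the equations (\ref{fixed}) on $U_m$. In the network that remains, every configuration of cost less than $\uk_m$ is subcritical.

Choose $\eta$ from Lemma \ref{small} with $\delta=1$. Then choose $\varepsilon$ from Lemma \ref{short} with $d=\uk_m$. Lemma \ref{small} with $t_0=0$ and (\ref{cost}) give, for large $z$,
\[
\pr\{|W_0|>z\}\le\pr\{G^c\}+\pr\{\kappa(\xi)\ge\uk_m\}\le Kz^{-\uk_m}.
\]

\medskip
\noindent\underline{\it Lower bound:}
Let $J$ have cost $\kappa_m$ and $\Delta=A^J_m-C_m>0$. For $0<\eta<1$, call a session \emph{well placed} if it begins in $[-z,-(1-\eta)z]$ and has duration greater than $z$. Such a session is long, and it is still active at time $0$. The number of these sessions in class $n$ is Poisson with mean $\nu_n\sim\lambda_n\alpha_n\eta z^{-\beta_n}$.

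Let $E$ be the event that $\xi=J$ and all long sessions are well placed. It is independent of $G$, and for fixed $\eta$ and $\varepsilon$,
\[
\pr\{E\}=\prod_ne^{-\mu_n}\frac{\nu_n^{J_n}}{J_n!}\ge cz^{-\kappa_m}.
\]

We claim that for some $\eta>0$ we have $W^m_0>\Delta z/2$ on $E\cap G$, whenever $z\ge1/\eta$ and $\varepsilon\le1/2$. Otherwise this fails on a sequence of paths with $\eta_j\to0$ and $z_j\to\infty$. No long session begins before $-z_j$, so Lemma \ref{small} with $t_0=z_j$ gives $|W_{-z_j}|/z_j\to0$. A fluid limit on the windows $[-z_j,0]$ thus starts empty and has constant rates $\rho_n+J_nr_n$. Lemma \ref{fluid}(a) gives $w_m(1)=\Delta$, a contradiction.

Fix this $\eta$, and use Lemma \ref{short} to choose $\varepsilon$ with $\pr\{G\}\to1$. Then
\[
\pr\{W^m_0>\Delta z/2\}\ge\pr\{E\}\pr\{G\}\ge cz^{-\kappa_m},
\]
and rescaling $z$ completes the proof.
\qed

\begin{cor}
Let $\kappa_*=\min_k\kappa_k$, and suppose that $A^J_k\ne C_k$ for all $k$ whenever $\kappa(J)<\kappa_*$. Then $\pr\{|W_0|>z\}\asymp z^{-\kappa_*}$, and (\ref{claim}) holds at every node with $\kappa_m=\kappa_*$.
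\end{cor}
\noindent{\bf Proof.}
For large $J$ the vector $S\equiv1$ does not solve (\ref{fixed}), so $\kappa_*<\infty$. Every cheaper configuration is subcritical. Apply the upper bound argument to the whole network, and the lower bound at a minimizing node.
\qed

\medskip
In feedforward networks some upstream nodes may be allowed to overload. Restrict the network to $U_m$ as above. A \emph{bundle} at node $k$ is the set of all classes in $\N_k$ that have a given remaining route, possibly empty. Node $k$ \emph{splits} if it has more than one bundle.

\begin{prop}\label{ff}
Suppose that $U_m$ contains no directed cycle and $\kappa_m<\infty$. Suppose also that, whenever $\kappa(J)<\kappa_m$, we have $A^J_k<C_k$ for $k=m$ and for every $k\in U_m$ that splits. Then (\ref{claim}) holds.
\end{prop}
\noindent{\bf Proof.}
Only finitely many $J$ have $\kappa(J)<\kappa_m$. By (\ref{cost}) and Lemma \ref{short}, it suffices to show for each of them that $W^m_0\le z$ on $G\cap\{\xi=J\}$ when $\eta$ is small.

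Call a stream of traffic \emph{tame} if, for all integers $t\ge s\ge0$, its volume in $(-t,-s]$ is at most
\[
b(t-s)+K\eta(z+t).
\]
Here $b$ is the rate of that stream in the fixed point for $J$, and $K$ depends only on the network. The external inputs are tame. Sums and one-slot delays preserve tameness.

We show that the output of every bundle is tame, taking the nodes in an order compatible with the routes. The input of a bundle at $k$ is a sum of external inputs and outputs of bundles at earlier nodes, so it is tame. If $A^J_k\ge C_k$, there is only one bundle. Its fixed point output rate is $C_k$, so its output is tame. If $A^J_k<C_k$, then Lindley's recursion and (\ref{sublinear}) give, for small $\eta$,
\[
W^k_{-t}=\sup_{u\ge t}\{X_k(-u,-t)-C_k(u-t)\}\le K\eta(z+t).
\]
The output of a bundle in $(-t,-s]$ is at most its input plus $W^k_{-t}$, and $S_k=1$, so the output is again tame. Finally, the last display with $k=m$ and $t=0$ gives $W^m_0\le K\eta z\le z$.
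\qed

\medskip
Proposition \ref{ff} covers tandems and trees in which all traffic flows to $m$, provided that $\kappa_m<\infty$ and no cheaper configuration has $A^J_m=C_m$.

\section{Examples}

Both examples satisfy the hypotheses of the theorem in \cite{OML} and violate its conclusion. They show that neither (i) nor (ii) can be dropped from Theorem \ref{main}.

\medskip
\noindent{\it Example 1: a draining backlog.}
Class 1 uses node 1 only. Class 2 uses node 1 and then node 2. This is the first example of \cite{OML} without its third class. Take any $\beta_1<\beta_2$, and
\[
\rho_1=\rho_2=1,\qquad r_1=6,\qquad r_2=1,\qquad C_1=4,\qquad C_2=6/5 .
\]
The fixed point gives
\[
A^J_2=(1+J_2)\min\Bigl\{1,\frac4{2+6J_1+J_2}\Bigr\}.
\]
This is at most $1$ if $J_2=0$. It equals $2$ at $J=(0,1)$, and is at most $8/9$ if $J_2=1$ and $J_1\ge1$. So $(0,1)$ is the unique minimizer, $\kappa_2=\beta_2$, and condition (ii) holds. We show that nevertheless
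\begin{equation}\label{true}
\pr\{W^2_0>z\}\asymp z^{-\beta_1}.
\end{equation}

The configuration $(1,0)$ overloads node 1, so $\uk_2=\beta_1$. Theorem \ref{main} gives the upper bound in (\ref{true}).

For the lower bound take $\varepsilon\le1/6$. Let $E$ be the event that there is exactly one long session, and that it has class 1, begins in $[-z,-(1-\eta)z]$, and has duration in $(z/3,(1/3+\eta)z]$. Any session of this description is long, so $\pr\{E\}\ge cz^{-\beta_1}$.

Argue as in the lower bound of Theorem \ref{main}. As $\eta_j\to0$ and $z_j\to\infty$, a fluid limit of paths in $E\cap G$ on $[-z_j,0]$ starts empty. Its external rates are $(7,1)$ on $[0,1/3]$ and $(1,1)$ on $[1/3,1]$.

In the first period $S_1=1/2$. By Lemma \ref{fluid}(a), $w_1(1/3)=4/3$, and class 2 leaves the network at rate $1/2$. In the second period node 1 drains at rate $4-2=2$, so it is empty at time $1$. By then one unit of class 2 work has arrived, and all of it has passed node 1. Of this, $1/6$ left node 2 in the first period and at most $\frac23C_2=\frac45$ in the second. Hence
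\[
w_2(1)\ge1-\frac16-\frac45=\frac1{30}.
\]
So for a small fixed $\eta$ and all large $z$, we have $W^2_0>z/60$ on $E\cap G$. Independence and Lemma \ref{short} now give (\ref{true}).

The fluid calculation uses only work conservation and the scaled rates that \cite{OML} prescribes during overload. The example also locates the error. The upper bound proof in \cite{OML} asserts that reducing the flows that avoid node $m$ cannot reduce the workload at $m$. Here, deleting the long class 1 session removes a backlog of order $z$ from node 2.

\medskip
\noindent{\it Example 2: a critical load.}
Take one node and one class, with $C=\rho+r$ and $\beta<1$. The service order is now irrelevant. The unique minimizer is $J=2$, so (\ref{claim}) predicts the order $z^{-2\beta}$. We show that
\begin{equation}\label{crit}
z^{2\beta}\,\pr\{W_0>z\}\to\infty .
\end{equation}

Fix an even integer $b>4/r$, and put $T=bz$ and $\eta=1/(1+b)$. Choose $\varepsilon<\min\{1/2,2\eta/r\}$ so small that $\pr\{G\}\to1$. Let $E_1$ be the event that some session begins at a time $-s$ with $s\ge T$ and has $\tau\ge s$. Let $E_2$ be the event that some session has $T/2\le s<T$ and $\tau>2z/r$. These are disjoint kinds of long sessions, so $E_1$, $E_2$ and $G$ are independent. Also
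\[
\pr\{E_1\}\sim\frac{\lambda\alpha}{\beta}\,T^{-\beta},\qquad
\pr\{E_2\}\sim\frac{\lambda\alpha T}{2}\Bigl(\frac{2z}{r}\Bigr)^{-1-\beta}.
\]
On $E_1\cap E_2\cap G$, the short sessions bring at least $\rho T-z$ during $(-T,0]$. The first long session brings $rT$, and the second brings more than $2z$. Thus $W_0\ge X(-T,0)-CT>z$. It follows that
\[
\liminf_{z\to\infty}z^{2\beta}\,\pr\{W_0>z\}\ge c\,b^{1-\beta},
\]
with $c$ independent of $b$. Letting $b\to\infty$ proves (\ref{crit}).

\section{Conclusion}

For FIFO and PS networks, the fixed point and knapsack problem of \cite{OML} always gives a lower bound on the tail of the buffer occupancy. Apart from critical cases, it gives the exact order for the total backlog, for nodes whose exponent is no larger than any upstream exponent, and for the feedforward networks of Proposition \ref{ff}. Elsewhere it can underestimate the overflow probability by an arbitrary power of $z$. Example 1 indicates that a formula valid at all nodes must take into account when the long sessions start and stop, as well as how many there are. We leave that problem open.

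\appendix
\section{Proof of Lemma \ref{fluid}}

Fix any solution of (\ref{fixed}). All the rates $\bar y^n_k$ are positive, and $\bar y_k=\min\{C_k,A^J_k\}$. A term of the form $u\log(\cdot)$ is read as $0$ when $u=0$. Put $h_k=\sum_ny^n_k\log(y^n_k/\bar y^n_k)$, which is bounded, and define
\[
H_k(t)=\int_t^{\sigma_k(t)}h_k\quad\text{(FIFO)},\qquad
H_k=\sum_nw^n_k\log\frac{C_kw^n_k}{w_k\bar y^n_k}\quad\text{(PS)}.
\]
At a FIFO node, $y_k=C_k$ a.e.\ on $[t,\sigma_k(t)]$. So in both cases the log-sum inequality gives the lower bound in
\begin{equation}\label{size}
0\le w_k\log(C_k/\bar y_k)\le H_k\le Kw_k ,
\end{equation}
and the upper bound holds because $y^n_k\le C_k$ and $w^n_k\le w_k$.

\medskip
\noindent{\it One node.} We show that $H_k(t)-H_k(s)\le\int_s^tg_k$ for $s\le t$, where
\[
g_k=\sum_nx^n_k\log\frac{x^n_k\,y_k}{x_k\,\bar y^n_k}-h_k .
\]
Almost everywhere on $\{w_k=0\}$ we have $x^n_k=y^n_k$, and hence $g_k=0$.

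At a FIFO node, $\sigma_k$ is Lipschitz and nondecreasing, so we may change variables in the integrals. Differentiating (\ref{frules}) gives $x^n_k=y^n_k(\sigma_k)\dot\sigma_k$. On $\{w_k>0\}$ we have $\dot\sigma_k=x_k/y_k$, so $\dot H_k=h_k(\sigma_k)\dot\sigma_k-h_k=g_k$ a.e.\ there. On $\{w_k=0\}$ the Lipschitz function $H_k$ vanishes, so $\dot H_k=0$ a.e.\ there.

At a PS node, let $H^\zeta_k$ be $H_k$ with each $w^n_k$ replaced by $w^n_k+\zeta$, where $\zeta>0$. Put $p_n=(w^n_k+\zeta)/\sum_i(w^i_k+\zeta)$. Then $H^\zeta_k$ is Lipschitz and
\[
\dot H^\zeta_k=\sum_n(x^n_k-y^n_k)\log(C_kp_n/\bar y^n_k),
\]
which is zero a.e.\ on $\{w_k=0\}$. On $\{w_k>0\}$ we have $y_k=C_k$, and Gibbs' inequality gives $\sum_nx^n_k\log p_n\le\sum_nx^n_k\log(x^n_k/x_k)$. On the same set, $p_n$ lies between $y^n_k/C_k$ and $1/|\N_k|$, so $y^n_k\log(C_kp_n)\to y^n_k\log y^n_k$ boundedly as $\zeta\to0$. Integrating and letting $\zeta\to0$ gives the claim.

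\medskip
\noindent{\it The network.} Let $e_n$ and $\bar e_n$ be $y^n_k$ and $\bar y^n_k$ at the last node of route $n$. Since $\bar y^n_k=S_k\bar x^n_k$,
\[
g_k=\sum_n\Bigl(x^n_k\log\frac{x^n_k}{\bar x^n_k}-y^n_k\log\frac{y^n_k}{\bar y^n_k}\Bigr)-x_k\log\frac{x_k}{y_k/S_k}.
\]
The terms in parentheses telescope along each route, and $x^n_k=\bar x^n_k=a_n$ at its first node. Therefore
\[
-\sum_kg_k=\sum_ne_n\log\frac{e_n}{\bar e_n}+\sum_kx_k\log\frac{x_k}{y_k/S_k}.
\]
Apply the inequality $u\log(u/v)\ge(\sqrt u-\sqrt v)^2+u-v$ to every term. Conservation of flow gives
\[
\sum_ne_n+\sum_k(x_k-y_k)=\sum_na_n=\sum_n\bar e_n+\sum_k(S_k^{-1}-1)\bar y_k ,
\]
so the linear terms add up to $\sum_k(S_k^{-1}-1)(\bar y_k-y_k)$. Also $\bar y_k=C_k$ whenever $S_k<1$. With $H=\sum_kH_k$, we obtain for $s\le t$
\begin{multline}\label{entropy}
H(s)-H(t)\ge\int_s^t\Bigl[\sum_n(\sqrt{e_n}-\sqrt{\bar e_n})^2
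+\sum_k\bigl(\sqrt{x_k}-\sqrt{y_k/S_k}\bigr)^2\\
+\sum_k(S_k^{-1}-1)(C_k-y_k)\Bigr].
\end{multline}
Every term of the integrand is nonnegative.

\medskip
\noindent{\it Part (a).} Here $H(0)=0$ and $H\ge0$, so every term in (\ref{entropy}) vanishes a.e. Thus $e_n=\bar e_n$ and $x_k=y_k/S_k$, and $y_k=C_k$ whenever $S_k<1$. It follows that
\[
\dot w_k=(S_k^{-1}-1)C_k=(A^J_k-C_k)^+ .
\]
Each solution of (\ref{fixed}) yields a fluid solution that starts empty, namely $y^n_k\equiv\bar y^n_k$ and $w^n_k(t)=(\bar x^n_k-\bar y^n_k)t$. Applying the last display, for one solution of (\ref{fixed}), to the fluid solution built from another shows that they have the same $S$.

\medskip
\noindent{\it Part (b).} Now $S\equiv1$ and $\bar y_k=A^J_k<C_k$. By (\ref{size}), $c|w|\le H\le K|w|$. Since $H$ is nonincreasing, $|w(t)|\le K|w(0)|$. The rates are bounded, so (\ref{entropy}) also gives
\[
H(s)-H(t)\ge c\int_s^t\sum_k\dot w_k^2 .
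\]
Routes are loop-free, so the output of node $k$ during $[s,s+\ell]$ is at most $|w(s)|+A^J_k\ell$. Hence there is a constant $B$ such that, if $H(s)>0$ and $\ell=BH(s)$, each node is empty at some time in $[s,s+\ell]$. By the Cauchy--Schwarz inequality,
\[
H(s)-H(s+\ell)\ge\frac c\ell\sum_kw_k(s)^2\ge\theta H(s)
\]
for a constant $\theta\in(0,1)$. So $H$ shrinks by the factor $1-\theta$ within time $BH(s)$. Iterating, $H$ reaches $0$ by time $BH(0)/\theta\le K|w(0)|$, and it stays there.
\qed

\end{document}
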